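\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\spx}{\mathcal X}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dir}{\mathcal E}
\newcommand{\Rk}{\mathcal R}
\allowdisplaybreaks

\title[Posterior rates in quasi-polynomial time]{Posterior rates in
quasi-polynomial time for symmetric Gamma process mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we show that contraction rates for symmetric Gamma process
mixtures hold for the output of a standard birth--death sampler. We consider
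location-scale mixtures of isotropic Gaussian densities in any fixed dimension.
Jumps and scales are truncated at polynomially small levels, the design is
polynomially separated, the log-likelihood is concave, and the scale prior is
not too light at zero (Gamma or log-normal, for instance). For all data obeying
polynomial bounds, after quasi-polynomially many iterations from the zero
function, the law of the chain is at most $n^{O(1)}e^{o(N)}$ times the
posterior, up to a mass $1/n$. Here $N$ measures the posterior number of
components. In Gaussian regression with known variance, the draws therefore
satisfy an oracle inequality and attain the minimax rate for every H\"older
smoothness, up to logarithms. If the sampler updates scales locally,
quasi-polynomial time is necessary under a log-normal scale prior, and the
exponentially light scale priors of earlier theory need $\exp(n^c)$ iterations.
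\end{abstract}

\maketitle

\section{Introduction}

\citet{Wolpert2011} and \citet{NauletBarat} model a regression function as a
kernel mixture with a random signed mixing measure. The main example is
\begin{equation}\label{eq:mix}
  f(x)=\int \varphi_\sigma(x-\mu)\,Q(d\mu\,d\sigma),\qquad x\in\R^d,
\end{equation}
where $Q$ is a symmetric Gamma random measure and $\varphi_\sigma$ is a Gaussian
kernel of scale $\sigma$. \citet{NauletBarat} name two obstacles to the use of
these models, a shortage of algorithms and a shortage of contraction rates, and
they address both. The two halves of their work are not connected, however.
Their rates, like those of \citet{DeJonge2010}, \citet{Canale2017} and
\citet{NauletRousseau}, concern the exact posterior, while the convergence of
their chains is assessed by diagnostics. The posterior lives on a space of
varying dimension, it is not log-concave, and nearby kernels are almost
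collinear. A chain could thus stay for an exponentially long time in a region to
which the contraction theorems give negligible mass.

Known guarantees do not exclude this. \citet{Qin2023} gives conditions for
geometric ergodicity of trans-dimensional chains. \citet{Yang2016} and
\citet{KimRockova} prove polynomial mixing for variable selection and for
univariate Bayesian CART, under conditions on the design and the signal which
make the posterior select one model. \citet{NicklWang} obtain polynomial bounds
for a nonparametric posterior from a warm start. In the other direction,
\citet{Bandeira2023} exhibit nonlinear regression posteriors whose bulk is
reached from a cold start only in exponential time, and \citet{Tan2024} prove
lower bounds on hitting times for BART.

The first part of this paper is about a birth--death sampler of the type used by
\citet{Wolpert2011}, which \citet{NauletBarat} also run in their simulations.
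Let $\pi$ be the posterior and $\pi_t$ the law of the chain after $t$ steps from
$f=0$. Theorem~\ref{thm:main} states that for every $r$ there is $C$ such that
\begin{equation}\label{eq:intro}
  \pi_t(E)\le n^C\exp\{N_\pi/(\log n)^r\}\,\pi(E)+1/n
\end{equation}
for all events $E$ and all $t\ge\exp\{(\log n)^C\}$, where $N_\pi$ measures the
posterior number of components. The dimension is arbitrary but fixed. We need
isotropic Gaussian densities as kernels, polynomial truncation and separation
conditions, a concave log-likelihood with polynomial bounds, and a lower bound
on the density of the base measure. We need no incoherence of the design, no
signal strength condition and no warm start, and the data need not come from the
model.

The second part deals with rates. The method of \citet{Ghosal2000} bounds the
posterior mass of bad events by $e^{-cn\epsilon_n^2}$, and it also gives
$N_\pi\lesssim n\epsilon_n^2$. So \eqref{eq:intro} carries such results over to
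the sampler with no loss in the rate (Theorem~\ref{thm:transfer}). For Gaussian
regression with known variance we deduce an oracle inequality and adaptive
near-minimax rates (Theorem~\ref{thm:rates}). Theorem~\ref{thm:lower} is a lower
bound for samplers that update scales locally. It shows that the time in
\eqref{eq:intro} cannot be polynomial under our assumptions. It also shows that
the exponential tail condition on small scales, which is customary in
contraction theorems, forces a stretched exponential running time.

Several ideas in the proof come from elsewhere. A reversible chain reaches a
local equilibrium quickly, whether or not it mixes. This was used for lattice
systems by \citet{Holley1971}, and \citet{Liu2024} made it a method for
optimization and weak recovery. Comparing a local optimum with a global one
along small separators is the argument of \citet{MustafaRay} and
\citet{ChanHarPeled}, and randomly shifted dyadic partitions are borrowed from
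\citet{Arora1998}. The new ingredient is a way of cutting two Gaussian mixtures
along a partition of unity which creates few components and does not increase
the total variation of the mixing measures (Proposition~\ref{pro:cut}). It is
paired with a pointwise factorization bound for the density of the chain, valid
for all dyadic partitions at once (Lemma~\ref{lem:product}).

\section{Truncated symmetric Gamma process mixtures}

\subsection{Notations}

We write $\ell:=\lceil\log n\rceil$, and $\varphi_\sigma$ for the density of
$\mathrm N(0,\sigma^2I_d)$. Distances in $\R^d$ are in the maximum norm. The
letters $c,C$ denote positive constants which may change from line to line. They
depend only on the fixed parameters ($d,\alpha,\eta,A,B,\kappa,r$ below, and the
constants named in each statement). All statements are for $n\ge C$.

Let $\spx:=[-2,2]^d\times[\smin,1]$, where $\smin>0$ is a truncation level. An
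\emph{atom} is a triple $z=(u,\mu,\sigma)\in\R\times\spx$, and we set
$\varphi_z:=\varphi_\sigma(\cdot-\mu)$. A \emph{finite mixture} $\omega$ is a
finite collection of atoms. It has $|\omega|$ atoms, and
\[
  f_\omega:=\sum_{z\in\omega}u\,\varphi_z,\qquad
  \|\omega\|:=\sum_{z\in\omega}|u|.
\]
Sums and differences of mixtures mean adding and removing atoms. For
$I\subset\R^d$, $\omega_I$ consists of the atoms of $\omega$ with $\mu\in I$.

\subsection{The prior}

Let $\alpha,\eta>0$ and let $F$ be a probability measure on $\spx$. The jumps of
a symmetric Gamma random measure form a Poisson process with intensity
$\alpha|u|^{-1}e^{-\eta|u|}du\,F(d\mu\,d\sigma)$. As in \citet{Wolpert2011}, we
discard jumps of size at most $\varepsilon$. A finite mixture whose weights all
satisfy $|u|>\varepsilon$ is called a \emph{configuration}. Put
\[
  \lambda(dz):=\alpha|u|^{-1}\Ind_{|u|>\varepsilon}\,du\,F(d\mu\,d\sigma),
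  \qquad \nu(dz):=e^{-\eta|u|}\lambda(dz),
\]
and let $\bar\nu$ be the total mass of $\nu$. On configurations we use the
reference measure $\Lambda:=\sum_{k\ge0}\lambda^{\otimes k}/k!$. The prior is
the Poisson law $\Pi(d\omega):=e^{-\bar\nu-\eta\|\omega\|}\Lambda(d\omega)$, and
$f_\omega$ is the truncated version of \eqref{eq:mix}.

\subsection{The posterior}

Let $x_1,\dots,x_n\in[-1,1]^d$ be the design. The data enter through a negative
log-likelihood $H(f)=\sum_{i=1}^nH_i(f(x_i))$, defined up to an additive
constant. The posterior is
\[
  \pi(d\omega):=Z^{-1}e^{-V(\omega)}\Lambda(d\omega),\qquad
  V(\omega):=H(f_\omega)+\eta\|\omega\|.
\]
The function $V$ is defined on all finite mixtures. We measure the posterior
number of components by
\[
  N_\pi:=\log\int e^{|\omega|}\,\pi(d\omega).
\]

\section{Simulating the posterior}

\subsection{The algorithm}\label{sec:algo}

Let $P_0$ be the reversible Metropolis--Hastings kernel
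\citep{GeyerMoller,Green1995} which attempts one of the following moves, each
with probability $1/3$.
\begin{enumerate}
\item \emph{Birth.} Draw $z\sim\nu/\bar\nu$ and add it with probability
$1\wedge\frac{\bar\nu}{|\omega|+1}e^{H(f_\omega)-H(f_{\omega+z})}$.
\item \emph{Death.} Pick $z\in\omega$ uniformly and remove it with probability
$1\wedge\frac{|\omega|}{\bar\nu}e^{H(f_\omega)-H(f_{\omega-z})}$.
\item \emph{Weight update.} Pick an atom uniformly and replace its weight $u$ by
$u'\sim\mathrm N(u,\varsigma^2)$. Accept the result $\omega'$ with probability
$\Ind_{|u'|>\varepsilon}\big(1\wedge\frac{|u|}{|u'|}e^{V(\omega)-V(\omega')}\big)$.
\end{enumerate}
The last two moves do nothing when $\omega=\emptyset$. Implementations usually
have further moves, such as random walks on locations and scales. We allow any
of them by taking the transition kernel
\[
  P:=\tfrac14\,\mathrm{Id}+\tfrac14P_0+\tfrac12P_1,
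\]
where $P_1$ is an arbitrary Markov kernel leaving $\pi$ invariant. The chain is
$(\omega_t)_{t\ge0}$, and $\pi_t$ is the law of $\omega_t$ given the data.

\subsection{Assumptions}

Fix a constant $A\ge2$ and an integer $\kappa\ge1$.
\begin{itemize}
\item[(A1)] We have $n^{-A}\le\smin\le n^{-1}$ and $n^{-A}\le\varsigma\le n^A$,
and $\varepsilon=n^{-B}$ for a fixed $B\ge A(d+3)+6$. Any two design points are
either equal or at distance at least $\ell^2\smin$.
\item[(A2)] Each $H_i:\R\to[0,\infty)$ is convex, each $\log(1+H_i)$ is
$n^A$-Lipschitz, and $H(0)\le n^A$.
\item[(A3)] $F$ has a Lebesgue density at least $\exp(-A\ell^\kappa)$ on $\spx$.
\end{itemize}
Every polynomially separated design satisfies (A1) once the truncation levels
are small enough. For $A$ large enough, (A2) holds in Gaussian regression with
known variance and in logistic, Poisson and quantile regression, whenever the
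responses are bounded by a power of $n$. Assumption (A3) holds for uniform
locations and a Gamma ($\kappa=1$) or log-normal ($\kappa=2$) distribution of
scales, restricted to $[\smin,1]$.

\subsection{Comparing the chain with the posterior}

The main theorem is deterministic in the data. It is proved in
Section~\ref{sec:proof-main}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $r\ge1$ be an integer. Start the chain from
$\omega_0=\emptyset$, or from any law with $\KL(\pi_0\|\pi)\le n^{A+1}$. There
is a constant $C$ such that, for all $t\ge\exp(\ell^C)$ and all measurable $E$,
\[
  \pi_t(E)\le n^C\exp(N_\pi/\ell^r)\,\pi(E)+1/n .
\]
\end{theorem}

At time zero the density of $\pi_0$ with respect to $\pi$ is typically of order
$e^{cn}$. The theorem says that, outside a set of mass $1/n$, its logarithm
falls to $O(\log n)$ plus a vanishing amount per component of the posterior.

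\section{Rates of convergence}\label{sec:rates}

In this section the chain starts from $\emptyset$, and $t_n:=\exp(\ell^C)$ is
the time given by Theorem~\ref{thm:main} for $r=1$. The proofs are in
Section~\ref{sec:proof-rates}.

\subsection{A general result}

The two hypotheses below are the usual outcome of prior mass and testing
arguments.

\begin{theorem}\label{thm:transfer}
Assume (A1) and (A3), and let the data follow the model with regression function
$f_0$. Let $n\epsilon_n^2/\log n\to\infty$ and $c_0,C_0>0$, and let $E_n$ be
sets of configurations. Suppose that, with probability tending to one, (A2)
holds and
\[
  \int e^{H(f_0)-H(f_\omega)}\,\Pi(d\omega)\ge e^{-C_0n\epsilon_n^2},\qquad
  \pi(E_n)\le e^{-c_0n\epsilon_n^2}.
\]
Then $\sup_{t\ge t_n}\pi_t(E_n)\to0$ in probability.
\end{theorem}

\subsection{Mean regression with normal errors}\label{sec:gauss}

Let $Y_i=f_0(x_i)+\xi_i$, where the $\xi_i$ are independent normal variables
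with mean zero and known variance, which we take equal to one. Thus
$H_i(v)=(Y_i-v)^2/2$. We write $\|f\|_{2,n}^2:=n^{-1}\sum_if(x_i)^2$, and
$\mathbb P$ for the joint law of the data and the chain. Define
\[
  \Rk(f_0):=\inf_{\omega}\big\{n\|f_\omega-f_0\|_{2,n}^2+\|\omega\|
  +\ell^{\kappa+1}(|\omega|+1)\big\},
\]
where the infimum is over finite mixtures.

\begin{theorem}\label{thm:rates}
Assume (A1) and (A3), and let $\|f_0\|_\infty\le C_0$. For all $t\ge t_n$,
\begin{equation}\label{eq:oracle}
  \mathbb P\big(\|f_{\omega_t}-f_0\|_{2,n}^2>C\ell\,\Rk(f_0)/n\big)\le C/n .
\end{equation}
Suppose in addition that $f_0$ has norm at most $C_0$ in the Besov space
$B^\beta_{p,\infty}([-1,1]^d)$, with $1\le p\le\infty$ and $\beta>d/p$, and that
$\smin^{\,\beta-d/p}\le n^{-\beta/(2\beta+d)}$. Then for all $t\ge t_n$, with
probability at least $1-C/n$,
\[
  \|f_{\omega_t}-f_0\|_{2,n}^2\le
  C\,n^{-2\beta/(2\beta+d)}(\log n)^{\kappa+2d+3}.
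\]
\end{theorem}

The condition on $\smin$ is automatic for $p=\infty$. Hence one prior and one
running time serve all H\"older classes. On regular designs the rate is minimax
up to the logarithmic factor, and for $p<2$ it is out of reach of linear
estimators \citep[see][]{Donoho1998}.

\subsection{A lower bound on the running time}

We call $P_1$ \emph{local} if one of its transitions never divides the smallest
scale of the configuration by more than two. By convention, the smallest scale
of $\emptyset$ is $1$.

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:gauss}, let the design be a regular grid of
$[-1,1]^d$. Assume (A1), let $P_1$ be local, and let $F$ be arbitrary. For every
$\beta>0$ and $n^{-1/(4d)}\le s\le1/\ell$ there is $f_0$ in the unit ball of the
H\"older space $\mathcal C^\beta$ such that, for all $t$,
\[
  \mathbb P\big(\|f_{\omega_t}-f_0\|_{2,n}\le c\,s^{2\beta+1}\big)
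  \le C/n+n^C\,t\,F(\sigma<2s).
\]
\end{theorem}

Take $s=n^{-\gamma}$ with $\gamma$ small. For log-normal scales, the worst-case
error stays above $cn^{-\gamma(2\beta+1)}$ until time
$\exp(c\gamma^2\log^2n)$. So Theorems~\ref{thm:main} and~\ref{thm:rates} would
be false with a polynomial time. Now suppose that $F(\sigma<s)\le
C\exp(-cs^{-a})$ for some $a>0$. This is the tail condition imposed on
location-scale mixtures by \citet{NauletBarat}, and inverse-Gamma priors satisfy
it. Then any polynomial rate needs $\exp(n^{c})$ iterations in the worst case,
and a quasi-polynomial run guarantees at best a power of $1/\log n$.

\subsection{Discussion}

Theorem~\ref{thm:main} does not bound the mixing time, and it does not certify
the level of credible sets. The exponent in $t_n$ is large and grows with $d$.
We do not know whether polynomial time suffices when the scale prior has a
polynomial tail at zero. The proof uses that the kernels are isotropic and have
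integral one, whereas \citet{NauletBarat} work with unnormalized kernels and
dilation matrices. It does not cover global parameters, such as an unknown noise
variance or the common scale of the particles in their P\'olya urn sampler.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first find a time at which the chain is in equilibrium with respect to all
exchanges of polylogarithmically many atoms. At that time, its density is
bounded by the inverse of a product of local normalizing constants. We then show
that such a product is nearly as large as the global normalizing constant.

\subsection{Preliminaries}

Let $W:=n^{A+4}$ and
\begin{gather*}
  L:=\ell^{\kappa+1},\qquad \delta:=\ell^{-r-\kappa-2},\qquad
  k_1:=\ell^{3d+1},\qquad k_0:=2Lk_1,\\
  G:=\ell^{2d+5}/\delta,\qquad m_0:=k_0G^{2d}\ell^{d+4}/\delta,\qquad
  m:=\ell^{2d+2}m_0 .
\end{gather*}
A quantity is \emph{negligible} if it is $O(e^{-c\ell^2})$, and $\approx$ means
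equality up to a negligible term. A negligible term multiplied by $n^C$ is still
negligible.

Set $\Omega_i:=\{\omega:V(\omega)+|\omega|\le iW\}$. Let $U$ be the least
multiple of $\varepsilon$ above $4W/\eta$, so that all weights in $\Omega_3$
satisfy $|u|\le U$. The numbers $\lambda_*:=\lambda(|u|\le U)$, $\bar\nu$ and
$\int e^{-\eta|u|/2}d\lambda$ are at most $C\ell$. Let $\Lambda_I$ be the
restriction of $\Lambda$ to configurations located in $I$. Then
$\Lambda=\Lambda_I\otimes\Lambda_{I^c}$, and for $g\ge0$,
\begin{equation}\label{eq:mecke}
  \int\sum_{a\subset\omega}g(a,\omega-a)\,\Lambda(d\omega)
  =\iint g(a,\varpi)\,\Lambda(da)\Lambda(d\varpi).
\end{equation}

Let $\omega$ be a finite mixture with $V(\omega)\le3W$. Suppose that $\omega'$
is obtained by perturbing at most $n$ atoms, each weight by at most
$3\varepsilon$ and each pair $(\mu,\sigma)$ by at most $\varepsilon/U$. Atoms of
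weight zero are allowed here. Then $\Delta:=\|f_\omega-f_{\omega'}\|_\infty\le
Cn\varepsilon\smin^{-d-1}$, and by (A1) and (A2),
\begin{equation}\label{eq:cont}
  V(\omega')\le V(\omega)+(n+3W)(e^{n^A\Delta}-1)+3\eta n\varepsilon
  \le V(\omega)+1 .
\end{equation}
In the same way, a negligible change of $f$ on the design changes $H(f)$
negligibly when $H(f)\le3W$.

\begin{lemma}\label{lem:round}
Let $\varpi$ be a configuration and $e$ a finite mixture with $|e|\le n$ and
$V(\varpi+e)\le3W$. Then
\[
  \Lambda\big\{e':|e'|\le|e|,\ V(\varpi+e')\le V(\varpi+e)+1\big\}
  \ge\exp(-L|e|).
\]
\end{lemma}

\begin{proof}
Delete the atoms of $e$ with $|u|\le\varepsilon$. For each other atom, let $|u|$
increase by at most $\varepsilon$, and let $(\mu,\sigma)$ move in $\spx$ by at
most $\varepsilon/U$. By (A3), each atom ranges over a set of $\lambda$-measure
at least $n^{-C}\exp(-A\ell^\kappa)$. The factorial in $\Lambda$ costs at most
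$n^{|e|}$. Conclude by \eqref{eq:cont}.
\end{proof}

Define $\Dir(\phi):=\iint(\phi(\omega)-\phi(\omega'))^2\,
\pi(d\omega)P_0(\omega,d\omega')$ and $h_t:=d\pi_t/d\pi$.

\begin{lemma}\label{lem:dissip}
Assume (A1) and (A2). Then $\pi(\Omega_1^c)\le3n^{-3}$, and
$\pi_t(\Omega_1^c)\le3n^{-3}$ for all $t$. For every integer $T\ge1$ there is
$t<T$ with $\Dir(\sqrt{h_t})\le16n^{A+1}/T$.
\end{lemma}

\begin{proof}
We have $\exp(-n^A)\le Z\le\exp(\bar\nu)$. Hence
$\KL(\delta_\emptyset\|\pi)=H(0)+\log Z\le n^{A+1}$. In both cases of the
theorem, $\KL(\pi_t\|\pi)\le n^{A+1}$ for all $t$. Since $H\ge0$,
\[
  \log\int\exp\{(V(\omega)+|\omega|)/2\}\,\pi(d\omega)\le n^A+C\ell .
\]
By the Donsker--Varadhan inequality, $V(\omega)+|\omega|$ has mean at most
$3n^{A+1}$ under $\pi_t$ and under $\pi$. The first claims follow.

The function $\Phi(x)=x\log x$ satisfies $\Phi''\ge1/(x\vee y)$ between $x$ and
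$y$, so
\[
  \Phi\big(\tfrac{x+y}2\big)\le\tfrac12\Phi(x)+\tfrac12\Phi(y)
  -\tfrac18(\sqrt x-\sqrt y)^2 .
\]
By reversibility, $\pi_t(\mathrm{Id}+P_0)/2$ has density $(h_t+P_0h_t)/2$.
Jensen's inequality bounds its divergence from $\pi$ by
$\KL(\pi_t\|\pi)-\Dir(\sqrt{h_t})/8$. The divergence is convex and $P_1$ does
not increase it. Thus
$\KL(\pi_{t+1}\|\pi)\le\KL(\pi_t\|\pi)-\Dir(\sqrt{h_t})/16$, and it remains to
sum over $t<T$.
\end{proof}

\subsection{Exchanging several atoms}

For a configuration $\omega$, define a measure $X_\omega$ by
\[
  \int g\,dX_\omega:=\sum_{a\subset\omega,\ |a|\le2m}\ \int_{|b|\le2m}
  (g\Ind_{\Omega_3})(\omega-a+b)\,\Lambda(db),
\]
and put
\[
  \Gamma_\phi(\omega):=\int(\phi(\omega)-\phi(\omega'))^2
  \big(1\wedge e^{V(\omega)-V(\omega')}\big)X_\omega(d\omega').
\]
The next lemma is a path comparison \citep{DSC1993}. It relies on the convexity
of $V$ in the weights.

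\begin{lemma}\label{lem:exchange}
For every measurable $\phi$, we have
$\int_{\Omega_1}\Gamma_\phi\,d\pi\le n^{Cm}\Dir(\phi)$.
\end{lemma}

\begin{proof}
Write $D(\omega,\omega'):=\exp\{-(V(\omega)\vee V(\omega'))\}
(\phi(\omega)-\phi(\omega'))^2$, and let
\[
  \gamma(du):=\delta_0(du)+\alpha|u|^{-1}\Ind_{\varepsilon<|u|\le U}\,du .
\]
Given a configuration $\varpi$, a vector $\vartheta\in\spx^{4m}$ and
$w\in\R^{4m}$, let $\omega_w$ be $\varpi$ together with the atoms
$(w_i,\vartheta_i)$ for which $w_i\ne0$. By \eqref{eq:mecke},
\begin{equation}\label{eq:slots}
  Z\int_{\Omega_1}\Gamma_\phi\,d\pi\le
  \int\Ind_{\omega_w,\omega_{w'}\in\Omega_3}\,D(\omega_w,\omega_{w'})\,
  \gamma^{\otimes4m}(dw)\gamma^{\otimes4m}(dw')\,
  F^{\otimes4m}(d\vartheta)\Lambda(d\varpi).
\end{equation}

Split the support of $\gamma$ into the bin $\{0\}$, with index $0$, and the bins
$\pm(i\varepsilon,(i+1)\varepsilon]$, with index $\pm i$, for
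$1\le i<U/\varepsilon$. Each bin has mass between $n^{-C}$ and $C$. Products of
bins are called boxes. They are indexed by points of $\mathbb Z^{4m}$, and there
are at most $n^{Cm}$ of them.

Fix two boxes. Join their indices by a monotone nearest-neighbour path which
stays within maximum-norm distance one of the straight segment. Its length is at
most $n^C$. Draw $w$ and $w'$ independently from $\gamma^{\otimes4m}$
conditioned on the two boxes. Starting from $w$, follow the lattice path, and at
each step redraw the moving coordinate from $\gamma$ conditioned on its new bin.
At the end, replace the coordinates one at a time by those of $w'$.

A step $(v,v')$ of this random path changes one coordinate $i$, by at most
$2\varepsilon$. Its law is bounded by $n^{Cm}\gamma^{\otimes4m}(dv)\gamma(dv_i')$.
Every point of the path is within $3\varepsilon$ of the segment $[w,w']$. If
$\omega_w,\omega_{w'}\in\Omega_3$, convexity and \eqref{eq:cont} give
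$V\le V(\omega_w)\vee V(\omega_{w'})+1$ along the path, and there are never more
than $4W$ atoms. By the Cauchy--Schwarz inequality, $D(\omega_w,\omega_{w'})$ is
then at most $n^C$ times the sum of $D(\omega_v,\omega_{v'})$ over the steps.

Take expectations and sum over the pairs of boxes. For each step, integrate out
$\varpi$ and the $4m-1$ slots which do not move. By \eqref{eq:mecke}, the
configuration $\omega$ that they form has density at most $(1+|\omega|)^{4m}$
with respect to $\Lambda$, because each slot is empty or is one of the atoms of
$\omega$. So the right side of \eqref{eq:slots} is at most
\[
  n^{Cm}\int\Ind_{|\omega|\le4W,\ |u-u'|\le2\varepsilon}\,
  D\big(\omega+(u,\vartheta),\omega+(u',\vartheta)\big)\,
  \gamma(du)\gamma(du')F(d\vartheta)\Lambda(d\omega),
\]
where atoms of weight zero are omitted.

Under $Z\pi\otimes P_0$, the births $\omega\to\omega+z$ carry the measure
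\[
  \frac13\Big(\frac{e^{-V(\omega)-\eta|u|}}{\bar\nu}\wedge
  \frac{e^{-V(\omega+z)}}{|\omega|+1}\Big)\lambda(dz)\Lambda(d\omega),
\]
and the weight updates carry the measure
\[
  \frac{\alpha\,e^{-(u-u')^2/2\varsigma^2}}{3(|\omega|+1)\sqrt{2\pi}\,\varsigma}
  \Big(\frac{e^{-V(\omega+(u,\vartheta))}}{|u|}\wedge
  \frac{e^{-V(\omega+(u',\vartheta))}}{|u'|}\Big)
  du\,du'\,F(d\vartheta)\Lambda(d\omega).
\]
The first covers the terms where exactly one of $u,u'$ is zero, and the second
covers those where neither is. Hence the last integral is at most
$n^CZ\,\Dir(\phi)$.
\end{proof}

Let $\varrho$ be a probability measure with density $h$ with respect to $\pi$.
Call $\omega$ \emph{calm} if $\omega\in\Omega_1$ and
$\Gamma_{\sqrt h}(\omega)\le\frac14e^{-3Lm}h(\omega)$. By
Lemma~\ref{lem:exchange},
\[
  \varrho\{\omega\in\Omega_1\text{ not calm}\}\le
  4e^{3Lm}n^{Cm}\Dir(\sqrt h).
\]
By Lemma~\ref{lem:dissip} there is a time $t_0\le\exp(\ell^C)$ such that
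$\varrho=\pi_{t_0}$ satisfies
\begin{equation}\label{eq:calmprob}
  \varrho\{\omega\text{ not calm}\}\le4n^{-3}.
\end{equation}
This also holds for $\varrho=\pi$. If $\omega$ is calm and $\mathsf q$ is a
probability measure, the triangle inequality in $L^2(\mathsf q)$ shows that
\begin{equation}\label{eq:calm}
  \mathsf q\le e^{3Lm}\big(1\wedge e^{V(\omega)-V}\big)X_\omega
  \quad\Longrightarrow\quad h(\omega)\le4\int h\,d\mathsf q .
\end{equation}

\subsection{Consequences of local equilibrium}

In this section $\varrho$ satisfies \eqref{eq:calmprob}, and $p:=he^{-V}/Z$ is
its density with respect to $\Lambda$.

A \emph{cell} is a set of atoms of the form
$\{2^{-j-1}<\sigma\le2^{-j},\ \mu\in2^{-j}(y+[0,1)^d)\}$, with $j\ge0$ and
$y\in\mathbb Z^d$. A configuration is \emph{sparse} if every cell contains fewer
than $k_0$ of its atoms.

\begin{lemma}\label{lem:sparse}
We have $\varrho\{\omega\text{ calm and not sparse}\}\le n^{-3}$.
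\end{lemma}

\begin{proof}
Let $\omega$ be calm, and let $a\subset\omega$ consist of $k_0$ atoms of one
cell. Apply Lemma~\ref{lem:lattice} with $\tau=2^{-j-2}/\ell$ and
$R=(2\ell+1)2^{-j}$. On the design, all kernels of the cell are negligibly close
to one linear space of dimension at most $C\ell^{3d}$. Now $f_a/\|a\|$ is a
convex combination of signed kernels. Carath\'eodory's theorem gives a finite
mixture $e$ with $|e|\le k_1$, $\|e\|=\|a\|$ and $f_e\approx f_a$ on the design.
By Lemma~\ref{lem:round}, the set
\[
  \mathsf B:=\{b:|b|\le k_1,\ V(\omega-a+b)\le V(\omega)+2\}
\]
has $\Lambda$-measure at least $\exp(-Lk_1)$. Apply \eqref{eq:calm} to the law
of $\omega-a+b$, with $b$ drawn from $\Lambda$ conditioned on $\mathsf B$. This
gives
\[
  p(\omega)\le4\exp(2+Lk_1)\sum_{a\subset\omega,\ |a|=k_0}\
  \int_{|b|\le k_1}(p\Ind_{\Omega_3})(\omega-a+b)\,\Lambda(db).
\]
Integrate over $\omega$ and use \eqref{eq:mecke} twice. The probability in the
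statement is at most
\[
  4\exp(2+Lk_1)\,(1+3W)^{k_1}\,\lambda_*^{k_0}/k_0! .
\]
Since $\lambda_*^{k_0}/k_0!\le\exp(-k_0)=\exp(-2Lk_1)$, this is at most
$n^{-3}$.
\end{proof}

A \emph{shift} is a point $\zeta\in(\smin\mathbb Z\cap[0,\ell])^d$. Its
\emph{root} is the cube $\zeta+[-4\ell,4\ell)^d$, which contains
$[-3\ell,3\ell]^d$. The cubes of generation $0$ are the translates of the root
which tile $\R^d$, and later generations are obtained by halving. Put
$s_j:=8\ell2^{-j}/G$, so that the cubes of generation $j$ have side $Gs_j$. Let
$J\le C\ell$ be the last generation with $s_J\ge4\smin$.

A \emph{scheme} consists of a shift and a list $I_1,\dots,I_K$ of
\emph{regions}. The list is a partition of the root into cubes of generations at
most $J$, together with any number of copies of the empty set. There are at most
$n^C$ pairs of a shift and a region, and hence at most $n^{CK}$ schemes of
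length at most $K$.

For a region $I$, define a measure $R_{I,\omega}$ by
\begin{equation}\label{eq:R}
  \int g\,dR_{I,\omega}:=\sum_{a\subset\omega_{I^c},\ |a|\le m}\
  \iint_{|b|+|e|\le m}W^{-|a|-|e|}
  (g\Ind_{\Omega_3})(\omega_{I^c}-a+b+e)\,\Lambda_I(db)\Lambda(de).
\end{equation}
It depends on $\omega$ only through $\omega_{I^c}$. It resamples the atoms in
$I$, and it allows other changes at a price $1/W$ per atom. The local
normalizing constant is
\[
  S_I(\omega):=\int e^{V(\omega)-V(\omega')}R_{I,\omega}(d\omega').
\]

\begin{lemma}\label{lem:product}
Outside a set of $\varrho$-probability at most $n^{-3}$, every calm $\omega$
satisfies
\[
  p(\omega)\prod_{k=1}^KS_{I_k}(\omega)\le n^{CK}
\]
for every scheme with $\max_k|\omega_{I_k}|\le m$.
\end{lemma}

\begin{proof}
Let $\omega$ be calm with $|\omega_I|\le m$. We first check that
$\mathsf q:=e^{V(\omega)-V}R_{I,\omega}/S_I(\omega)$ satisfies the condition in
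\eqref{eq:calm}. Let $\omega'=\omega_{I^c}-a+b+e$ be as in \eqref{eq:R}, with
$V(\omega')\le V(\omega)$. The choice $\omega'=\omega$ is allowed. Apply
Lemma~\ref{lem:round} to $b+e$, and keep only the terms of \eqref{eq:R} whose
first integration variable is empty. This gives
\[
  S_I(\omega)\ge W^{-2m}\exp\{-Lm-1+V(\omega)-V(\omega')\}.
\]
Hence $S_I(\omega)\ge e^{-2Lm}(1\vee e^{V(\omega)-V})$ holds
$R_{I,\omega}$-almost everywhere. Also $R_{I,\omega}\le2^mX_\omega$ by
\eqref{eq:mecke}. So \eqref{eq:calm} applies, and it reads
\begin{equation}\label{eq:local}
  p(\omega)S_I(\omega)\le4\int p\,dR_{I,\omega}.
\end{equation}

For $E\subset\R^d$, let $p_E(\omega)$ be the density of $\omega_E$ under
$\varrho$ with respect to $\Lambda_E$. Using \eqref{eq:mecke} twice,
\[
  \int_{\Omega_1}\frac{\int p\,dR_{I,\omega}}{p_{I^c}(\omega)}\,\varrho(d\omega)
  \le\exp(\lambda_*/W)\iint W^{-|e|}(p\Ind_{\Omega_3})(\varpi+e)\,
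  \Lambda(d\varpi)\Lambda(de)\le C,
\]
since the double integral is at most $(1+1/W)^{3W}$.

For a cube $I$ in the root, let $I^-$ be the union of the cubes of the same
generation which precede $I$ in the depth-first order of the root. Integrating
first over $\omega_I$, we get
\[
  \int\frac{p_{I^-\cup I}}{p_{I^-}}\,\frac{p_{I^c}}{p}\,d\varrho\le1 .
\]
By Markov's inequality and a union bound, outside a set of probability $n^{-3}$
the integrands on the left of the last two displays are at most $n^C$, for all
shifts and regions. Together with \eqref{eq:local}, this gives
$S_\emptyset(\omega)\le n^C$ and
\[
  \frac{p_{I^-\cup I}(\omega)}{p_{I^-}(\omega)}\,S_I(\omega)\le n^C
\]
for all cubes with $|\omega_I|\le m$. Multiply over the regions of the scheme.
The ratios telescope to $p(\omega)$.
\end{proof}

\subsection{Cutting two mixtures}

Given a shift, say that an atom is \emph{near the grid} if, for some $j\le J$,
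its location is within $2\ell s_j$ of the boundary of a cube of generation $j$.
The \emph{core} of a cube $I$ of generation $j\ge1$ is the set of atoms with
$\mu\in I$ and $\sigma\le s_j$ which are not near the grid. The core of the root
is the set of all atoms, and the core of $\emptyset$ is empty. The cores of the
regions of a scheme are disjoint, and they depend only on the scheme.

\begin{proposition}\label{pro:cut}
Let $\omega,\omega'\in\Omega_1$ be sparse and let $M:=|\omega|+|\omega'|$. There
are a scheme $I_1,\dots,I_K$, subsets $a_k\subset\omega_{I_k^c}$ and finite
mixtures $e_k$ with the following properties. Let $b_k$ be the set of atoms of
$\omega'$ in the core of $I_k$, and let
$\omega^k:=\omega_{I_k^c}-a_k+b_k+e_k$. Then:
\begin{enumerate}
\item[(i)] $|\omega_{I_k}|$, $|a_k|$ and $|b_k|+|e_k|$ are at most $m$, and
$V(\omega^k)\le V(\omega)+V(\omega')+1$;
\item[(ii)] $K\le1+\delta M$ and $\sum_k(|a_k|+|e_k|)\le\delta M$;
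\item[(iii)] $\sum_k\{V(\omega^k)-V(\omega)\}\le V(\omega')-V(\omega)+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $M\le m_0$, take the root as the only region, so that $\omega^1=\omega'$.
Assume from now on that $M>m_0$. In this proof, ``atom'' means an atom of
$\omega$ or of $\omega'$.

\emph{Step 1: the scheme.} For a uniformly chosen shift, a given point is within
$2\ell s_j$ of the grid of generation $j$ with probability at most $C\ell/G$. We
can therefore fix a shift for which at most $C\ell^2M/G$ atoms are near the
grid.

Call a cube $D$ of generation at most $J$ \emph{heavy} if the concentric cube
$\frac32D$ contains the locations of more than $m_0$ atoms. The root is the only
heavy cube of generation $0$, and the parent of a heavy cube is heavy. No cube
of generation $J$ is heavy. Indeed $s_J<8\smin$, so $\frac32D$ then meets at
most $C\ell G^d$ cells, each containing fewer than $2k_0$ atoms. Each generation
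has at most $2^dM/m_0$ heavy cubes. Let $E_j$ be the union of the heavy cubes of
generation $j$.

Let $D_1,\dots,D_K$ be the non-heavy cubes, of any generation $1\le j\le J$,
whose closure meets the closure of $E_{j-1}$. Then
\begin{equation}\label{eq:K}
  K\le C\ell M/m_0 .
\end{equation}
Those contained in $E_{j-1}$ form a partition of the root, and for them we set
$I_k:=D_k$. For the others we set $I_k:=\emptyset$.

\emph{Step 2: a partition of unity.} For a non-heavy cube $D$ of generation
$j\le J$, let
\[
  \chi_D:=(\Ind_D*\varphi_{s_j})\prod_{i<j}(\Ind_{E_i}*\varphi_{s_i}).
\]
Summing within each generation gives a telescoping series, and $E_J$ is empty.
So these functions add up to one. The sum over generation $0$ is negligible on
$[-2\ell,2\ell]^d$. For $j\ge1$, the non-heavy cubes which are not among the
$D_k$ lie at distance at least $Gs_j$ from $E_{j-1}$, so their sum is negligible
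everywhere. With $\chi_k:=\chi_{D_k}$, we obtain
\begin{equation}\label{eq:unity}
  \sum_k\chi_k\le1\ \text{ on }\R^d,\qquad
  \sum_k\chi_k\approx1\ \text{ on }[-2\ell,2\ell]^d .
\end{equation}

To each atom $z$ we attach fractions $q_k(z)\in[0,1]$. If $\sigma\ge4\smin$, set
$q_k(z):=\int\chi_k\varphi_z$. If $\sigma<4\smin$, then by (A1) at most one
distinct design point lies within $\ell\sigma$ of $\mu$. Call it $x_z$, or put
$x_z:=\mu$ if there is none, and set $q_k(z):=\chi_k(x_z)$. In both cases
\begin{equation}\label{eq:frac}
  \sum_kq_k(z)\approx1 .
\end{equation}

Write $s(k):=s_j$ when $D_k$ has generation $j$. We say that $k$ \emph{cuts} the
atom $z$ if $z$ lies in no core and $\mu$ is within $\ell(\sigma+s(k))$ of
$D_k$. If $z$ is in the core of $I_k$, every factor of $\chi_k$ is $\approx1$
within distance $\ell\sigma$ of $\mu$. By \eqref{eq:unity}, the other
$\chi_{k'}$ are negligible there. It follows that, whenever $k$ does not cut
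$z$,
\begin{equation}\label{eq:uncut}
  \big(\chi_k\varphi_z,\ q_k(z)\big)\approx
  \begin{cases}(\varphi_z,1)&\text{if $z$ is in the core of $I_k$,}\\
  (0,0)&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 3: splitting one kernel.} Fix $k$ and $z$, and write $s=s(k)$. We
claim that $\chi_k\varphi_z$ and $(1-\chi_k)\varphi_z$ are negligibly close, on
the design, to finite mixtures with nonnegative weights. Up to negligible terms,
the total weights are at most $q_k(z)$ and $1-q_k(z)$ respectively. The number
of atoms is at most $C\ell^{2d+1}$ if $\sigma\le s$, and at most
$C\ell(G\ell)^d$ in general.

If $\sigma<4\smin$, take $q_k(z)\varphi_z$ and $(1-q_k(z))\varphi_z$. Otherwise,
let $\theta_0:=\chi_k$ and $\theta_i:=\Ind_{2^iD_k}*\varphi_{2^is}$ for
$1\le i\le i_*$. Here $2^iD_k$ is the concentric dilate, and $i_*\le C\ell$ is
such that $2^{i_*}D_k$ has side $32\ell$. Each product
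$\theta_i(1-\theta_{i+1})$ is negligible, and $\theta_{i_*}\approx1$ on
$[-2\ell,2\ell]^d$. Hence
\[
  (1-\chi_k)\varphi_z\approx\sum_{0\le i<i_*}(1-\theta_i)\theta_{i+1}\varphi_z,
\]
both uniformly and in $L^1(\R^d)$. By Lemma~\ref{lem:prod}, the $i$th term is a
positive mixture of Gaussian densities of scale at least
$(\sigma\wedge2^is)/2$. It is negligible outside a cube of side
$R=(2\ell\sigma)\wedge(2^{i+2}Gs)$. The same is true of $\chi_k\varphi_z$, with
$i=0$. Apply Lemma~\ref{lem:lattice} to each of these functions, with
$\tau=(\sigma\wedge2^is)/4\in[\smin,1/\ell]$. We have $R/\tau\le8\ell$ if
$\sigma\le s$, and $R/\tau\le16G$ in all cases. This proves the claim.

\emph{Step 4: the exchanges.} Let $a_k$ be the set of atoms of $\omega_{I_k^c}$
which are cut by $k$. For each atom of $\omega$ cut by $k$, put in $e_k$ the
approximation of $u(1-\chi_k)\varphi_z$ from Step~3. For each atom of $\omega'$
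cut by $k$, put in $e_k$ the approximation of $u\chi_k\varphi_z$. Every atom
located in $I_k$ is either in its core or cut by $k$. So \eqref{eq:uncut} gives
\begin{gather*}
  f_{\omega^k}\approx(1-\chi_k)f_\omega+\chi_kf_{\omega'}
  \quad\text{on the design},\\
  \|\omega^k\|\le\sum_{z\in\omega}|u|(1-q_k(z))+\sum_{z\in\omega'}|u|\,q_k(z)
  +O(e^{-c\ell^2}).
\end{gather*}
By convexity of the $H_i$, up to a negligible term,
\begin{multline*}
  V(\omega^k)-V(\omega)\le
  \sum_{i=1}^n\chi_k(x_i)\big\{H_i(f_{\omega'}(x_i))-H_i(f_\omega(x_i))\big\}\\
  +\eta\sum_{z\in\omega'}|u|\,q_k(z)-\eta\sum_{z\in\omega}|u|\,q_k(z).
\end{multline*}
This gives the bound on $V(\omega^k)$ in (i). Summing over $k$ and using
\eqref{eq:unity} and \eqref{eq:frac} gives (iii).

\emph{Step 5: counting.} The atoms with $\sigma>s(k)$ which are cut by $k$ lie
in at most $C\ell G^d$ cells. By sparsity and Step~3, they contribute at most
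$Ck_0\ell^{d+2}G^{2d}\le m_0$ to $|a_k|+|e_k|$. By \eqref{eq:K}, their total
contribution over all $k$ is at most $C\delta M/\ell$.

Now let $z$ be cut by $k$, with $\sigma\le s(k)$. Then $\mu\in\frac32D_k$. So
there are at most $m_0$ such atoms for each $k$, and at most $C\ell$ such
indices $k$ for each atom. Moreover $z$ is near the grid. This is clear if
$\mu\notin D_k$. If $\mu\in D_k$, then the region containing $\mu$ is $D_k$ or
one of its ancestors, and $z$ would be in its core if it were not near the grid.
These atoms thus contribute at most $C\ell^{2d+1}m_0$ to each $|a_k|+|e_k|$.
Their total contribution is at most
\[
  C\ell^{2d+1}\cdot\ell\cdot\ell^2M/G= C\delta M/\ell .
\]
Finally, $|\omega_{I_k}|+|b_k|\le m_0$ because $D_k$ is not heavy. This proves
(i) and (ii).
\end{proof}

\subsection{End of the proof}

Take $\varrho=\pi_{t_0}$. Let $\mathcal G$ be the set of calm and sparse
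configurations which satisfy the conclusion of Lemma~\ref{lem:product}. Then
$\varrho(\mathcal G^c)\le6n^{-3}$. Let $\mathcal G'$ be the set of sparse
$\omega'\in\Omega_1$ with $|\omega'|\le N_\pi+2$. Lemma~\ref{lem:sparse} applied
to $\pi$, together with Markov's inequality, gives $\pi(\mathcal G')\ge1/2$.

Fix $\omega\in\mathcal G$ and put $\bar M:=|\omega|+N_\pi+2$. Let $\mathcal S$
be the set of schemes with $K\le1+\delta\bar M$ and
$\max_k|\omega_{I_k}|\le m$. By \eqref{eq:R} we can write
$S_I(\omega)=\int g_I\,d\Lambda_I$, where
\[
  g_I(b):=\sum_{a\subset\omega_{I^c},\ |a|\le m}\ \int_{|e|\le m-|b|}
  W^{-|a|-|e|}\big(e^{V(\omega)-V}\Ind_{\Omega_3}\big)(\omega_{I^c}-a+b+e)\,
  \Lambda(de).
\]
Let $\omega'\in\mathcal G'$ and apply Proposition~\ref{pro:cut}. Its scheme
belongs to $\mathcal S$. By (i) and Lemma~\ref{lem:round} applied to $e_k$,
\[
  \exp\{V(\omega)-V(\omega^k)\}\le\exp\{1+2L(|a_k|+|e_k|)\}\,g_{I_k}(b_k).
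\]
By (ii) and (iii), it follows that
\[
  \exp\{V(\omega)-V(\omega')\}\le C\exp(3L\delta\bar M)
  \sum_{\mathcal S}\prod_kg_{I_k}(b_k),
\]
where in each term $b_k$ is the restriction of $\omega'$ to the core of $I_k$.

Integrate over $\omega'\in\mathcal G'$ with respect to $\Lambda$. For a fixed
scheme the integral is bounded by a product over the cores, and the atoms
outside the cores contribute a factor at most $\exp(\lambda_*)\le n^C$. Hence,
by Lemma~\ref{lem:product} and the bound on the number of schemes,
\[
  \tfrac12Ze^{V(\omega)}\le n^C\exp(3L\delta\bar M)
  \sum_{\mathcal S}\prod_kS_{I_k}(\omega)
  \le\frac{n^C\exp(CL\delta\bar M)}{p(\omega)} .
\]
Since $h=Ze^Vp$ and $L\delta=\ell^{-r-1}$, we have shown that
\begin{equation}\label{eq:hbound}
  h(\omega)\le n^C\exp\{C\ell^{-r-1}(|\omega|+N_\pi)\},
  \qquad\omega\in\mathcal G .
\end{equation}
By the definition of $N_\pi$, this implies
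$\varrho(\mathcal G\cap\{|\omega|>y\})\le n^C\exp(2N_\pi-y/2)$. The right side
is at most $n^{-3}$ for $y=4N_\pi+C'\ell$ with $C'$ large. Inserting this bound
on $|\omega|$ in \eqref{eq:hbound}, we get $h\le n^C\exp(N_\pi/\ell^r)$ outside
a set of $\varrho$-probability at most $1/n$.

Thus $\pi_{t_0}$ is the sum of a measure bounded by
$n^C\exp(N_\pi/\ell^r)\,\pi$ and a measure of mass at most $1/n$. Since $P$
preserves $\pi$, the same is true of $\pi_t$ for every $t\ge t_0$. \qed

\section{Proofs of Section~\ref{sec:rates}}\label{sec:proof-rates}

Below, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ denote the Euclidean inner
product and norm of vectors of values on the design.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Likelihood ratios have mean at most one. Hence
$\int e^{|\omega|+H(f_0)-H(f_\omega)}\Pi(d\omega)$ has mean at most
$\int e^{|\omega|}d\Pi\le n^C$. By Markov's inequality,
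$N_\pi\le C_0n\epsilon_n^2+C\ell$ with probability tending to one.
Theorem~\ref{thm:main} then bounds $\pi_t(E_n)$ by
$n^C\exp\{(C_0/\ell-c_0)n\epsilon_n^2\}+1/n$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{The oracle inequality.} Write $\Rk=\Rk(f_0)$, so that
$\ell^2\le\Rk\le Cn$. Each claim below holds with probability at least $1-C/n$.
First, (A2) holds. Next, take a finite mixture $e$ which attains the infimum up
to a factor two. Then $|e|\le n$ and $V(e)\le H(f_0)+C\Rk$, so
Lemma~\ref{lem:round} gives $Z\ge\exp\{-H(f_0)-C\Rk\}$. The integral
\[
  \int\exp\{|\omega|+\eta\|\omega\|/2+H(f_0)-V(\omega)\}\,\Lambda(d\omega)
\]
has mean at most $n^C$. Therefore
$\log\int\exp(|\omega|+\eta\|\omega\|/2)\,d\pi\le C\Rk$. In particular
$N_\pi\le C\Rk$. For $C_1$ large enough, it also follows that
$\Theta:=\{|\omega|+\eta\|\omega\|/2\le C_1\Rk\}$ satisfies
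$\pi(\Theta^c)\le\exp(-\Rk)$.

Discretizing each atom shows that $\{f_\omega-f_0:\omega\in\Theta\}$ has a
$1/n$-net for $|\cdot|_2$ of cardinality at most $\exp(C\ell\Rk)$. For a fixed
vector $g$, we have $\langle\xi,g\rangle\le|g|_2^2/8+y$ with probability at
least $1-\exp(-y/4)$. A union bound and $|\xi|_2\le n$ give
\[
  H(f_\omega)-H(f_0)\ge\tfrac14|f_\omega-f_0|_2^2-C\ell\Rk,
  \qquad\omega\in\Theta .
\]
With the lower bound on $Z$, we get
$\pi(|f_\omega-f_0|_2^2>C_2\ell\Rk)\le2\exp(-\Rk)$ for $C_2$ large enough. Now
\eqref{eq:oracle} follows from Theorem~\ref{thm:main}, because $\Rk\ge\ell^2$.

\emph{Approximation of functions.} Nonlinear approximation by Gaussians is
studied by \citet{HangelbroekRon}. We give a direct argument which also controls
the weights and the scales. Extend $f_0$ to a compactly supported element of
$B^\beta_{p,\infty}(\R^d)$. Fix an integer $q>\beta$, and let
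\[
  \Psi:=\sum_{k=1}^q(-1)^{k+1}\binom qk\varphi_k,\qquad
  \Psi_j:=2^{jd}\Psi(2^j\cdot).
\]
The function $\Psi$ has integral one, and its moments of orders $1,\dots,q-1$
vanish. So $\Psi_0-\Psi_{-1}=\widetilde\Psi*\varphi_{1/2}$, where
$\widetilde\Psi$ is a finite combination of Gaussians whose moments of order
less than $q$ vanish. The functions $w_j:=2^{jd}\widetilde\Psi(2^j\cdot)*f_0$
therefore satisfy $\|w_j\|_p\le C2^{-j\beta}$ and $\|w_j\|_1\le C$. With
$2^{j_0}\asymp n^{1/(2\beta+d)}$, we have
\[
  f_0=\Psi_{j_0}*f_0+\sum_{j>j_0}w_j*\varphi_{2^{-j-1}} .
\]

If $w$ has $L^p$ norm at most $y$ on every dyadic cube of side $2^{-j}$, then
$\|w*\varphi_{2^{-j-1}}\|_\infty\le C2^{jd/p}y$. Dropping the levels with
$2^{-j-2}<\smin$ thus costs at most
$C\smin^{\,\beta-d/p}\le C2^{-j_0\beta}$ in the supremum norm. At each other
level $j>j_0$, keep $w_j$ only on the $2^{j_0d}$ cubes where its $L^p$ norm is
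largest. On the remaining cubes this norm is at most $C2^{-j\beta-j_0d/p}$. The
cost is at most
\[
  C\sum_{j>j_0}2^{-j_0\beta}2^{-(j-j_0)(\beta-d/p)}\le C2^{-j_0\beta}.
\]
What is left consists of $\Psi_{j_0}*f_0$ and at most $C\ell2^{j_0d}$ localized
terms. Each is a difference of two positive mixtures. Apply
Lemma~\ref{lem:lattice} to the first with $\tau=2^{-j_0-1}$ and $R=4$, and to
the others with $\tau=2^{-j-2}$ and $R=(\ell+1)2^{-j}$. We obtain a finite
mixture with at most $C\ell^{2d+1}2^{j_0d}$ atoms and total weight at most
$C\ell$. Hence $\Rk\le C\ell^{\kappa+2d+2}n^{d/(2\beta+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k:=\lceil34/s^2\rceil$. Take $2k+1$ disjoint translates in $[-1,1]$ of a
smooth bump of height one and width of order $1/k$. Some nonzero linear
combination of them is orthogonal, on the one-dimensional grid, to all
polynomials of degree less than $2k$. Scale it so that its largest coefficient
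has modulus $ck^{-\beta}$, and let $f_0$ be this function of the first
coordinate. Then $f_0$ is in the unit ball of $\mathcal C^\beta$. Since
$k\le Cn^{1/(2d)}$, we have $\|f_0\|_{2,n}\ge ck^{-\beta-1/2}$.

For $0\le y\le9/(2s^2)$, the Taylor polynomial of $\exp(-y)$ of degree $k-1$ has
error at most $y^k/k!\le\exp(-k)$. The grid and the kernel are both products
over coordinates. So every configuration whose scales are all at least $s$
satisfies
\begin{equation}\label{eq:blind}
  |\langle f_\omega,f_0\rangle|\le ns^{-d}\exp(-k)\|\omega\|
  \le\exp(-\ell^2)\|\omega\| .
\end{equation}

Let $E$ be the set of configurations whose smallest scale lies in $[s,2s)$.
Since $\pi_0\le\pi/\pi(\{\emptyset\})$, every $\pi_t$ obeys the same bound. Thus
$\pi_t(E)\le\int_E\exp\{H(0)-V\}\,d\Lambda$. The mean of
$\exp\{H(0)-H(f)\}$ over the noise is $\exp\langle f,f_0\rangle$. By
\eqref{eq:blind},
\[
  \mathbb P(\omega_t\in E)\le\int_E\exp(-\eta\|\omega\|/2)\,\Lambda(d\omega)
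  \le n^CF(\sigma<2s).
\]
Consider the first time at which a scale below $2s$ appears. Because $P_1$ is
local, either the chain is then in $E$, or a birth has just proposed such a
scale. So this happens by time $t$ with probability at most
$n^Ct\,F(\sigma<2s)$. By Lemma~\ref{lem:dissip}, $\omega_t\in\Omega_1$ with
probability at least $1-C/n$. If $\omega_t\in\Omega_1$ has no scale below $2s$,
then \eqref{eq:blind} gives
$\|f_{\omega_t}-f_0\|_{2,n}^2\ge\|f_0\|_{2,n}^2/2$.
\end{proof}

\appendix

\section{Auxiliary results}

\begin{lemma}\label{lem:prod}
Let $0\le w_1,w_2\le1$ be measurable and let $s^{-2}=s_1^{-2}+s_2^{-2}$. Then
$(w_1*\varphi_{s_1})(w_2*\varphi_{s_2})=w*\varphi_s$ for some $0\le w\le1$, and
one minus this function is $(1-w)*\varphi_s$. Also,
$(w_1*\varphi_{s_1})\,\varphi_{s_2}(\cdot-\mu)$ is a positive mixture of
translates of $\varphi_s$.
\end{lemma}

\begin{proof}
With $\bar y:=s^2(y_1/s_1^2+y_2/s_2^2)$, we have
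\[
  \varphi_{s_1}(x-y_1)\,\varphi_{s_2}(x-y_2)
  =\varphi_s(x-\bar y)\,\varphi_{(s_1^2+s_2^2)^{1/2}}(y_1-y_2).
\]
The map $(y_1,y_2)\mapsto(\bar y,y_1-y_2)$ preserves Lebesgue measure. Integrate
against $w_1(y_1)w_2(y_2)$ for the first claim. For the last one, set $y_2=\mu$
and integrate against $w_1(y_1)$.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $n^{-C}\le\tau\le1/\ell$. Let $\psi$ be a positive mixture of isotropic
Gaussian densities of scales at least $2\tau$, with $\int\psi\le C$. Suppose
that $\psi$ is negligible on $[-2,2]^d\setminus D$, where $D$ is a cube of side
$R$. Then there are weights $v_y\ge0$, indexed by the at most $(1+R\ell/\tau)^d$
points of $(\tau/\ell)\mathbb Z^d\cap D\cap[-2,2]^d$, such that
\[
  \sum_yv_y\,\varphi_\tau(\cdot-y)\approx\psi\ \text{ on }[-1,1]^d,\qquad
  \sum_yv_y\le\int\psi+O(e^{-\ell^2}).
\]
\end{lemma}

\begin{proof}
Write $\psi=\tilde\psi*\varphi_\tau$, where $\tilde\psi$ is obtained by lowering
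all variances by $\tau^2$. Put $v_y:=(\tau/\ell)^d\tilde\psi(y)$ for all
$y\in(\tau/\ell)\mathbb Z^d$. As functions of $y$, both $\tilde\psi(y)$ and
$\tilde\psi(y)\varphi_\tau(x-y)$ are positive mixtures of Gaussians of variance
at least $3\tau^2/4$. By Poisson summation, their Riemann sums have relative
error $O(e^{-\ell^2})$. Thus, uniformly in $x\in\R^d$,
\[
  \sum_yv_y\varphi_\tau(x-y)=(1+O(e^{-\ell^2}))\,\psi(x),\qquad
  \sum_yv_y=(1+O(e^{-\ell^2}))\int\psi .
\]
The points outside $[-2,2]^d$ are at distance at least $1\ge\ell\tau$ from
$[-1,1]^d$, so their total contribution there is negligible. Taking $x=y$ in the
first identity gives $v_y\|\varphi_\tau\|_\infty\le2\psi(y)$. Hence the at most
$n^C$ lattice points of $[-2,2]^d\setminus D$ can be dropped as well.
\end{proof}

\end{document}
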